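# Tractability of finding diverse explanations of threshold classifiers

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Research highlight 1: a complexity trichotomy for finding a fixed number of explanations at pairwise distance at least $d$. It covers every finite rational-valued language over a finite domain that is closed under fixing arguments.
- Research highlight 2: for fixed $d$, the tractable languages include all strictly monotone ones, and they differ for abductive and contrastive explanations (assuming P≠NP). Every language that is not tractable for all fixed $d$ is already NP-hard at $d=5$.

**Abstract**

Cooper and Marques-Silva showed that finding two distant explanations is NP-hard for linear classifiers, and concluded that diversity leaves no non-trivial tractable class. We determine how far this hardness extends. We consider unconstrained threshold classifiers whose score is a sum of functions from a fixed finite language, which is rational-valued, has a finite domain and is closed under fixing arguments. For fixed $k\ge2$, the problem of finding $k$ subset-minimal explanations at pairwise Hamming distance at least $d$ falls into one of three cases. For modular languages it takes polynomial time. For the other languages that pass a test on two features, it takes time $n^{O(d)}$, up to a polynomial factor, on $n$ features. The linear exponent is optimal under the Exponential Time Hypothesis. For all remaining languages it is NP-hard at $d=5$. For positive decisions, the abductive test is that the minimisers of a score form a Cartesian product, and the contrastive test is that local minima are global. The constant 5 is optimal for $k=2$ whenever scores can be minimised in polynomial time.

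*Keywords:* explanations, diversity, tractability, weighted constraint satisfaction

## 1. Introduction: Diverse explanations of decisions

A decision can have exponentially many explanations, while a user can read only a few. Those few should differ substantially from each other. We study the complexity of finding such a selection.

A threshold classifier on features $\mathcal A=\{1,\dots,n\}$ has an objective function $f$ and a threshold $t$. It returns $\kappa(\mathbf x)=1$ if $f(\mathbf x)>t$, and $\kappa(\mathbf x)=0$ otherwise. We use the two standard kinds of explanation [2, 3].

**Definition 1.** An *abductive explanation* (AXp) of the decision on $\mathbf a$ is a subset-minimal $S\subseteq\mathcal A$ such that every vector agreeing with $\mathbf a$ on $S$ has class $\kappa(\mathbf a)$. A *contrastive explanation* (CXp) is a subset-minimal $S$ such that some vector agreeing with $\mathbf a$ outside $S$ has the other class. For either kind, the problem $k$-DIV is to find, given $\kappa$, $\mathbf a$ and $d\ge 1$, explanations $S_1,\dots,S_k$ with $|S_i\triangle S_j|\ge d$ for all $i\ne j$, or to report that there are none.

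Cooper and Marques-Silva [1] classified the languages of cost functions for which one explanation can be found efficiently. They also proved that 2-DIV is NP-hard for linear classifiers [1, Proposition 10]. That reduction, from PARTITION, needs both an unbounded distance and exponentially large weights. It therefore does not settle the case of a fixed distance, nor the case of any finite language. We settle both for finite rational-valued languages over finite domains that are closed under fixing arguments.

**Example 1.** A firm accepts a contract if it can staff more than $t$ of its tasks. Boolean features record which employees are available, and each task is assigned to two employees.

If either employee suffices, the objective is a sum of terms $x\vee y$. We will see that diverse AXp's of an acceptance can then be found in polynomial time for all fixed $k$ and $d$, whereas finding two CXp's at distance at least 5 is NP-hard. If both employees are needed, the terms are $x\wedge y$ and the two complexities are exchanged. If partial staffing earns a little credit, as in $100xy+x+y$, both problems are tractable for all fixed $k$ and $d$.

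Thus the agreement between abductive and contrastive tractable classes established in [1] does not extend to diversity. Our algorithm also applies outside finite languages, for instance to monotone leaky-ReLU networks of bounded depth.

Two special cases at fixed $k$ and $d$ can be approached by enumeration, because a Hamming ball of radius $d$ has polynomial size. The AXp's of linear classifiers can be listed with polynomial delay [4], which gives a polynomial algorithm. The enumeration of weighted transversals [5] gives a quasi-polynomial algorithm for AXp's of sums of disjunctions. For general monotone classifiers, enumeration is hard [6]. Diversity has also been studied for satisfiability [7] and for propositional abduction [8], where the solutions need not be minimal. To our knowledge, no language classification was known for $k$-DIV.

Section 2 introduces the conditions used in the classification. Section 3 gives the algorithms, and Section 4 identifies the languages to which the main one applies. Section 5 proves the lower bounds, and Section 6 assembles the trichotomy.

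## 2. Definitions

Throughout, $D$ is a finite domain and $\mathcal L$ is a fixed finite set of rational-valued functions over $D$, of arity at most $r$. We assume that $\mathcal L$ is *closed under fixing arguments*: substituting a constant into a function of $\mathcal L$ gives a function of $\mathcal L$. An *objective over* $\mathcal L$ is a sum
$$f(\mathbf x)=\sum_{j=1}^m f_j(\mathbf x[\sigma_j]),$$
where $f_j\in\mathcal L$ and each scope $\sigma_j$ is a list of distinct features. Terms may be repeated, and the input lists all of them. To allow repeated features in a scope, add to $\mathcal L$ the functions obtained by identifying arguments.

A function is *modular* on a Cartesian product if it is a sum of unary functions there. A language is modular if all its functions are.

We may assume that $\mathcal L$ is closed under permuting arguments, and that $t$ and all function values are integers. A negative decision $f(\mathbf a)\le t$ is then the positive decision $-f(\mathbf a)>-t-1$ over $-\mathcal L=\{-g:g\in\mathcal L\}$. We therefore consider positive decisions unless stated otherwise.

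Let $v(V)=\min\{f(\mathbf x):x_i=a_i\text{ for all }i\in V\}$. We define a *gain* $h$ and a target $\theta$ for each kind of explanation:
$$
\begin{array}{lll}
\text{abductive:}& h(S)=v(S)-v(\emptyset),&\theta=t+1-v(\emptyset);\\
\text{contrastive:}& h(S)=f(\mathbf a)-v(\mathcal A\setminus S),&\theta=f(\mathbf a)-t.
\end{array}
$$
In both cases $h$ is monotone. Call $S$ *valid* if $h(S)\ge\theta$. The explanations are the minimal valid sets, and any valid set can be shrunk to an explanation by greedy deletion. Write $h(T\mid S)=h(S\cup T)-h(S)$.

**Definition 2.** Let $C\ge1$ be an integer. A monotone set function $h$ is *$C$-additive* if, for all disjoint $S,T$,
$$\frac1C\sum_{i\in T}h(i\mid S)\ \le\ h(T\mid S)\ \le\ C\sum_{i\in T}h(i\mid S).\tag{1}$$

The right inequality bounds the submodularity ratio [9], and the left one bounds the supermodularity ratio [10]. Both allow the marginal gain of an individual feature to drop to zero.

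A *local minimum* of an objective is a point that cannot be improved by changing one feature.

**Definition 3.** $\mathcal L$ is *rectangular* if the set of global minimisers of every two-feature objective over $\mathcal L$ is a Cartesian product. It is *trap-free* if every local minimum of every such objective is global. We say *tame* to mean rectangular in the abductive case and trap-free in the contrastive case.

The following obstruction to tameness will drive the hardness proof at distance 5.

**Definition 4.** A *conjunction gadget* consists of a two-feature objective $F$ over $\mathcal L$, an input $(a,b)$ and a global minimiser $(u,w)$ with $F(a,b)>F(u,w)$, such that:

- in the abductive case, $(a,w)$ and $(u,b)$ are global minimisers;
- in the contrastive case, $(a,b)$ is a local minimum and $F(u,b)=F(a,w)=F(a,b)$.

In both cases, whichever features are free, it is optimal to give them their values from $(u,w)$. The gain satisfies $h(\{1\})=h(\{2\})=0<h(\{1,2\})$. When building gadgets we may use non-negative rational coefficients and additive constants, since scaling and translation preserve the definition.

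## 3. Tractability for nearly additive gains

The main task is to find an explanation far from a given set. Greedy deletion may discard any feature we hoped to keep. We therefore look for a valid set in which *every* explanation is far away.

As in the container method of Kleitman and Winston [11], this set is reconstructed from a small fingerprint of an unknown solution. A charging rule keeps the fingerprint size linear in $d$.

**Lemma 1.** *Let $h$ be $C$-additive. Given $R\subseteq\mathcal A$ and $d\ge1$, one can compute a family $\mathcal W(R)$, using $n^{O(C^2d)}$ evaluations of $h$ and arithmetic operations, with the following property. Every explanation at distance at least $d$ from $R$ is contained in some $W\in\mathcal W(R)$ such that all explanations contained in $W$ are at distance at least $d$ from $R$.*

*Proof.* Let $S$ be an explanation with $|S\triangle R|\ge d$. Put into $\mathcal W(R)$ the complement of every $d$-element subset of $R$. This covers the case $|R\setminus S|\ge d$.

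For the other case, consider the following procedure. Its inputs are $K_0\subseteq R$ and $X\subseteq\mathcal A$. Start with $K=K_0$ and $U=\mathcal A\setminus R$, give every feature charge zero, and repeat these steps $2Cd$ times:

1. If $K$ is valid, output $K$ and stop.
2. Add $\min\{1,\ h(i\mid K)/(\theta-h(K))\}$ to the charge of each $i\in U$.
3. Remove from $U$ all features whose total charge is at least 1. Add to $K$ those of them that belong to $X$.

If all rounds are completed, output $K\cup U$. Every feature ends with charge less than 2. Put into $\mathcal W(R)$ the outputs for all inputs with $|R\setminus K_0|<d$ and $|X|\le2C(C+1)d$.

Suppose that $|R\setminus S|<d$, and consider the run with $K_0=R\cap S$ and $X=S$. It maintains $K\subseteq S\subseteq K\cup U$.

In each round, the features of $S$ receive total charge at most $C+1$. Otherwise, choose any $j\in S\setminus K$. The features of $T=S\setminus(K\cup\{j\})$ receive more than $C$, so (1) gives $h(T\mid K)\ge\theta-h(K)$. Then $S\setminus\{j\}$ is valid, contradicting minimality.

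Hence at most $2C(C+1)d$ features join $K$. Replacing $X$ by the set of these features does not change the run, so its output $W$ belongs to $\mathcal W(R)$.

If the run stops at step 1, then $W=S$ and we are done. Otherwise, let $B\subseteq W$ be valid. The set $K\cup U$ never grows, so $B\setminus K\subseteq U$ in every round. Also $h(B\setminus K\mid K)\ge\theta-h(K)$. By (1), the features of $B$ receive at least $1/C$ in each round, and hence at least $2d$ in total. Only features outside $R$ are charged, and each receives less than 2. Thus $|B\setminus R|>d$. □

We combine this with a familiar strategy for diverse solutions (see, e.g., [12]): either a greedy packing succeeds, or all solutions lie in a few small balls.

**Theorem 1.** *For a $C$-additive gain, $k$-DIV can be solved with $(kn)^{O(C^2kd)}$ evaluations of $h$ and arithmetic operations.*

*Proof.* If $\mathcal A$ is not valid, there is no explanation. Otherwise find one, $S_1$.

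Suppose that we have $S_1,\dots,S_j$ at pairwise distance at least $d$, with $j<k$. For every choice of $W_i\in\mathcal W(S_i)$, $1\le i\le j$, test whether $\bigcap_iW_i$ is valid. If it is, shrink it to an explanation and compute its distances from the $S_i$. By Lemma 1, if some explanation is at distance at least $d$ from all the $S_i$, one of these choices finds such an explanation. Take it as $S_{j+1}$.

If no choice succeeds, every explanation is at distance less than $d$ from some $S_i$. There are at most $k(n+1)^d$ such sets. Select the explanations among them and examine all $k$-tuples. □

**Corollary 1.** *Fix $k$, $d$, $H$ and a rational $\alpha\in(0,1]$. Let the features range over closed bounded intervals. Let $f$ be a feed-forward network with non-negative weights, arbitrary biases, a linear output and at most $H$ hidden layers with activation $\max(z,\alpha z)$. For rational input data, $k$-DIV takes polynomial time for both kinds of explanation and both decisions.*

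*Proof.* Since $f$ is monotone, its extrema are attained by moving all free features to their lower endpoints, or all to their upper endpoints. So gains can be evaluated in polynomial time. Their values have a common denominator of polynomial bit length, which lets us replace a strict threshold inequality by a weak one.

Let $\omega_i$ be the sum, over all paths from input $i$ to the output, of the product of the weights on the path. Raising $x_i$ by $\delta$ raises $f$ by between $\alpha^H\omega_i\delta$ and $\omega_i\delta$. Let $\delta_i$ be the distance from $a_i$ to the relevant endpoint. Both $h(T\mid S)$ and $\sum_{i\in T}h(i\mid S)$ then lie between $\alpha^H\sum_{i\in T}\omega_i\delta_i$ and $\sum_{i\in T}\omega_i\delta_i$. Apply Theorem 1 with $C=\lceil\alpha^{-H}\rceil$. □

For a finite modular language, the distance need not be fixed.

**Proposition 1.** *If $\mathcal L$ is modular and $k$ is fixed, then $k$-DIV takes polynomial time with $d$ as part of the input.*

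*Proof.* We have $h(S)=\sum_{i\in S}c_i$ for non-negative integers $c_i$ of total size $O(m)$. If $\theta\le0$, the only explanation is empty. Otherwise, a non-empty $S$ is an explanation exactly when $\theta\le h(S)<\theta+\min_{i\in S}c_i$.

Process the features in order, choosing for each which of the $k$ sets contain it. Record the total weight and least weight of each set, together with all pairwise distances. There are polynomially many states, so dynamic programming finds a solution if one exists. □

## 4. Languages with nearly additive gains

We now show that, in the absence of a conjunction gadget, a single constant $C$ works for every objective over $\mathcal L$.

### 4.1. Unary functions

Let $\mathcal U$ be the set of unary functions in $\mathcal L$. The $i$th *slice* of $g\in\mathcal L$ at $\mathbf p$ is the function $z\mapsto g(\mathbf p[i\leftarrow z])$, which belongs to $\mathcal U$. Two values on which all functions of $\mathcal U$ agree are therefore interchangeable in every objective. We merge such values.

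A *mixture* is a combination $\sum_{\varphi\in\mathcal U}\lambda_\varphi\varphi$ with all $\lambda_\varphi\ge0$. It is *positive* if all $\lambda_\varphi>0$. We use three notions:

- $E\subseteq D$ is the set of values that uniquely minimise some positive mixture.
- Two values of $E$ are *adjacent* if both minimise the same positive mixture. Thapper and Živný use a similar graph [13].
- A value $b\in D$ *tolerates* $\varphi\in\mathcal U$ if $b$ minimises a mixture with $\lambda_\varphi>0$. Values in $E$ tolerate every $\varphi$.

Each notion is defined by rational linear inequalities, so witnesses can be chosen rational. We need four facts.

**(F1)** *Every mixture has a minimiser in $E$.* Outside finitely many hyperplanes of coefficient vectors, a positive mixture has a unique minimiser. The claim follows by taking limits. Consequently, when minimising an objective, we can move the free features into $E$ one at a time without increasing its value.

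**(F2)** *The adjacency graph on $E$ is connected.* For each $u\in E$, the positive coefficient vectors for which $u$ is a minimiser form a non-empty, relatively closed set. By (F1), these finitely many sets cover the open orthant, which is connected.

**(F3)** *If $b$ tolerates $\varphi$, and $\varphi'\in\mathcal U$ differs from $\varphi$ by a constant on $E\cup\{b\}$, then $b$ tolerates $\varphi'$.* Replace $\varphi$ by $\varphi'$ in a witnessing mixture. Then $b$ is still at least as good as every value in $E$, and (F1) applies.

**(F4)** *There is $c>0$ such that, for every $b\in D$ and every mixture $\psi=\sum\lambda_\varphi\varphi$,*
$$\psi(b)-\min\psi\ \ge\ c\sum_{\varphi\text{ not tolerated by }b}\lambda_\varphi .$$
Indeed, the coefficient vectors for which a given value is a minimiser form a finitely generated cone. On this cone both sides are linear and non-negative. At a generator where the left side vanishes, so does the right side. There are finitely many cones, generators and values $b$, so a small enough $c$ works.

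### 4.2. Excluding conjunction gadgets

In this subsection, fix a kind of explanation and assume that $\mathcal L$ has no conjunction gadget of that kind.

**Lemma 2.** *Let $g\in\mathcal L$ be binary and let $u\in E$. If $b$ tolerates $g(u,\cdot)$, then $g$ is modular on $E\times(E\cup\{b\})$.*

*Proof.* We first prove a claim. Let $u,u'\in E$ be any adjacent values. Let $\psi$ be a rational mixture in which $g(u,\cdot)$ has a positive coefficient, and let $Q=\arg\min\psi$. Then $g(u',\cdot)-g(u,\cdot)$ is constant on $Q$.

Suppose not, and let $b'$ maximise this difference over $Q$. Let $\varphi$ be a positive mixture whose set $P$ of minimisers contains $u$ and $u'$. Put
$$G(x,y)=g(x,y)-g(u,y)-g(x,b')+g(u,b').$$
Then $G$ vanishes when $x=u$ or $y=b'$, and it is negative somewhere on $P\times Q$. Let $\tau$ be a mixture uniquely minimised by $u$, translated so that $\tau(u)=0$. For rational $\lambda\ge0$, define
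$$F_\lambda(x,y)=G(x,y)+\lambda\tau(x)+M\varphi(x)+M\psi(y).$$
For large $M$, the last two summands absorb the negative coefficients in $G$, so $F_\lambda$ is an objective. Also, for large $M$, every point outside $P\times Q$ is worse than every point inside it. On $P\times Q$, the function $F_\lambda$ equals $G+\lambda\tau$ plus a constant.

The objective $F_0$, with input $(u,b')$ and any global minimiser, is a contrastive gadget.

Now take the least $\lambda$ such that $G+\lambda\tau\ge0$ on $P\times Q$. Then $\lambda>0$, and equality holds at some $(x^*,y^*)$ with $x^*\ne u$. The points $(u,y^*)$, $(x^*,y^*)$ and $(u,b')$ minimise $F_\lambda$. The point $(x^*,b')$ does not, since $\lambda\tau(x^*)>0$. This is an abductive gadget. Gadgets of both kinds thus exist, a contradiction which proves the claim.

Apply the claim with positive mixtures $\psi$. By (F2), the difference $g(u',\cdot)-g(u,\cdot)$ is constant on $E$ for all adjacent $u,u'$.

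Finally, take $u$ and $b$ as in the statement, and let $\psi$ witness the tolerance. By (F1), $Q$ contains a value of $E$ as well as $b$. So, for every $u'$ adjacent to $u$, the difference is constant on $E\cup\{b\}$. By (F3), $b$ tolerates $g(u',\cdot)$. We can therefore repeat the argument from $u'$, and by (F2) we reach all of $E$. □

**Lemma 3.** *Let $g\in\mathcal L$ have arity $s$ and let $\mathbf b\in D^s$. Let $\mathbf p$ be any point of $E^s$ in the abductive case, and let $\mathbf p=\mathbf b$ in the contrastive case. If each $b_i$ tolerates the $i$th slice of $g$ at $\mathbf p$, then $g$ is modular on $\prod_i(E\cup\{b_i\})$.*

*Proof.* The case $s\le1$ is trivial. Let $s=2$, and write $\mathbf b=(a,b)$. Tolerance provides an objective $F(x,y)=g(x,y)+\varphi(x)+\psi(y)$ such that $a$ minimises $F(\cdot,p_2)$ and $b$ minimises $F(p_1,\cdot)$.

In the abductive case, Lemma 2 shows that $g$, and hence $F$, is modular on both
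$$E\times(E\cup\{b\})\quad\text{and}\quad(E\cup\{a\})\times E.\tag{2}$$
Choose a global minimiser $(u,w)\in E^2$. Then $F(a,w)-F(u,w)=F(a,p_2)-F(u,p_2)\le0$, so $(a,w)$ is a global minimiser. By symmetry, so is $(u,b)$. As there is no gadget, so is $(a,b)$.

In the contrastive case, $(a,b)$ is a local minimum. Add large multiples of $F(x,b)$ and $F(a,y)$ to $F$. This preserves the minimisers of these two slices. It also ensures that every global minimiser $(u,w)$ satisfies $F(u,b)=F(a,w)=F(a,b)$. Choose one in $E^2$. As there is no gadget, all four points are global minimisers. In particular, $b$ tolerates $g(u,\cdot)$ and $a$ tolerates $g(\cdot,w)$. Lemma 2 again gives modularity on the rectangles (2).

In both cases $F$ is constant on $\{u,a\}\times\{w,b\}$, so $g$ is modular there too. Hence $g(x,y)=g(x,w)+g(u,y)-g(u,w)$ throughout $(E\cup\{a\})\times(E\cup\{b\})$.

For $s>2$ we use induction. For $z\in E\cup\{b_1\}$, let $g_z$ be $g$ with its first argument fixed to $z$. Apply the binary case to arguments 1 and $i$, with the others fixed according to $\mathbf p$. It shows that the $i$th slices of $g$ at $\mathbf p[1\leftarrow z]$ and at $\mathbf p$ differ by a constant on $E\cup\{b_i\}$. By (F3) and induction, $g_z$ is modular on $\prod_{i\ge2}(E\cup\{b_i\})$. Two modular functions whose slices at one point differ by constants themselves differ by a constant. Thus $g_z-g_{p_1}$ is constant on this product, as required. □

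**Proposition 2.** *If $\mathcal L$ has no conjunction gadget of a given kind, there is a constant $C$ such that every gain of that kind over $\mathcal L$ is $C$-additive. These gains can be evaluated in polynomial time.*

*Proof.* Fix $f$ and $\mathbf a$. Let $X(V)$ be the set of points that agree with $\mathbf a$ on $V$ and take values in $E$ elsewhere. By (F1), $v(V)$ is attained in $X(V)$. By Lemma 3, applied with $\mathbf b=\mathbf p\in E^s$, the function $f$ is modular on $X(V)$. So $v(V)$ can be computed one feature at a time.

Call a term containing feature $i$ *costly for $i$ at $V$* if $a_i$ does not tolerate its slice in feature $i$ at a point of $X(V)$. By Lemma 2 and (F3), changing another feature within $E$ does not affect tolerance. The choice of point is therefore immaterial, and being costly depends only on which other features of the scope lie in $V$. Let $N_i(V)$ count the terms costly for $i$ at $V$.

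Take an optimal point of $X(V\cup\{i\})$ and re-optimise feature $i$. By (F4),
$$v(V\cup\{i\})-v(V\setminus\{i\})\ge cN_i(V).\tag{3}$$

Fix disjoint sets $S$ and $T$. Put $V=S$ in the abductive case and $V=\mathcal A\setminus S$ in the contrastive case. Let $N(T)=\sum_{i\in T}N_i(V)$.

Add the features of $T$ to $S$ in uniformly random order. With probability at least $1/r$, feature $i$ comes first among the features of $T$ in a given scope containing it. In that event, a term that was initially costly for $i$ is still costly when $i$ is added. Summing (3) and taking expectations gives
$$h(T\mid S)\ge \frac cr\,N(T).\tag{4}$$

Next choose an optimal $\mathbf p\in X(V)$, independently of $T$, and define
$$\rho_i=f(\mathbf p[i\leftarrow a_i])-\min_z f(\mathbf p[i\leftarrow z]),\qquad
\tilde f(\mathbf x)=f(\mathbf p)+\sum_i\bigl(f(\mathbf p[i\leftarrow x_i])-f(\mathbf p)\bigr).$$
Let $B$ be the Cartesian product whose $i$th factor is $E\cup\{a_i\}$ for $i\in T$, is $\{a_i\}$ for $i\in V\setminus T$, and is $E$ otherwise. It contains $\mathbf p$ and $X(V\triangle T)$.

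Consider a term that is not costly at $V$ for any $i\in T$. Fix its arguments in $V\setminus T$, and apply Lemma 3 with $b_i=a_i$ for $i\in T$ and $b_i=p_i$ for the remaining arguments. The term is modular on $B$, so it contributes equally to $f$ and $\tilde f$ there. There are at most $N(T)$ other terms. Hence $|f-\tilde f|\le c'N(T)$ on $B$, where $c'$ depends only on $\mathcal L$.

By the optimality of $\mathbf p$ and (F1), the minimum of $\tilde f$ over $X(V\triangle T)$ is $v(V)+\sum_{i\in T}\rho_i$ in the abductive case, and $v(V)-\sum_{i\in T}\rho_i$ in the contrastive case. In both cases,
$$\Bigl|h(T\mid S)-\sum_{i\in T}\rho_i\Bigr|\le c'N(T).\tag{5}$$

Apply (4) and (5) to $T$ and to each of its singletons. The quantities $h(T\mid S)$ and $\sum_{i\in T}h(i\mid S)$ differ by at most $2c'N(T)$, and each is at least $(c/r)N(T)$. So (1) holds with $C=\lceil1+2c'r/c\rceil$. □

**Theorem 2.** *For either kind of explanation, the following are equivalent: (i) $\mathcal L$ is tame; (ii) $\mathcal L$ has no conjunction gadget; (iii) for some $C$, all gains over $\mathcal L$ are $C$-additive.*

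*Proof.* A gadget violates tameness, so (i) implies (ii). Proposition 2 shows that (ii) implies (iii).

Assume (iii), and consider a two-feature objective. In the abductive case, suppose that $(a,w)$ and $(u,b)$ are global minimisers. In the contrastive case, suppose that $(a,b)$ is a local minimum. In either case the input $(a,b)$ has $h(\{1\})=h(\{2\})=0$. By (1), $h(\{1,2\})=0$, so $(a,b)$ is a global minimiser. This proves (i). □

## 5. Intractability of diversity

Define the *$k$-diversity* of a decision as the largest $d$ for which $k$-DIV has a solution, or zero if there is no such $d$. In the reductions below we specify $h$ and $\theta$. In each of them $v(\emptyset)$ is known and $0<\theta\le h(\mathcal A)$, so $\theta$ determines a threshold $t$ giving a positive decision.

### 5.1. Non-modular languages

We add many features of small weight, which matter only if the other features can achieve one exact value. The same device underlies the hardness of recognising dummy players in weighted voting [14].

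**Proposition 3.** *Let $\mathcal L$ be non-modular, and fix $k\ge2$ and a kind of explanation. Given a graph $G$ on $\nu$ vertices, an integer $1\le\ell<\nu$ and an integer $q\ge1$ in unary, one can construct in polynomial time a positive decision over $\mathcal L$ with $2\nu+kq$ features. Its $k$-diversity is at least $2q$ if $G$ has an $\ell$-clique, and at most $4\ell+2$ otherwise.*

*Proof.* If all binary restrictions of a function are modular, the effect of changing one argument is independent of the others, so the function is modular. Hence $\mathcal L$ contains a non-modular binary function $g$. Choose $u\in E$ and a mixture $\varphi$ with integer coefficients that is uniquely minimised by $u$. There are $a,b\ne u$ with
$$\Delta=g(a,b)-g(a,u)-g(u,b)+g(u,u)\ne0.$$
Put $\alpha=\varphi(a)-\varphi(u)$, $\beta=\varphi(b)-\varphi(u)$ and $\gamma=\alpha\beta|\Delta|$. These are positive integers.

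Create two *main* features $x_z,y_z$ for each vertex $z$, with input values $a$ and $b$ respectively. Join $x_z$ to $y_z$ by $\nu^2$ parallel edges. Join $x_z$ to $y_{z'}$ by one edge whenever $z,z'$ are distinct and non-adjacent in $G$. Let $\mu$ be the total number of edges, and let $e(S)$ count those inside $S$. There are fewer than $\nu^2$ edges of the second type. Thus a set with $|S|=2\ell$ and $e(S)=\ell\nu^2$ exists exactly when $G$ has an $\ell$-clique.

Place $\alpha\beta$ copies of $g$ on each edge and $M_i$ copies of $\varphi$ on each feature $i$. If all $M_i$ exceed a suitable constant multiple of $\mu$, then $u$ is the best value of every free feature in every context. The gain is then
$$\sum_{i\in S}(\alpha_iM_i+\alpha\beta l_i)\ \pm\ \gamma\,e(S).$$
Here $\alpha_i$ is $\alpha$ for an $x$-feature and $\beta$ for a $y$-feature. The $l_i$ are integers of size $O(\mu)$ that do not depend on the $M_i$. The sign depends only on $\Delta$ and the kind of explanation.

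Choose a sufficiently large integer $\Lambda=O(\mu)$ with $\Lambda>\mu$, and set $M_i=(\alpha\beta/\alpha_i)(|\Delta|\Lambda-l_i)$. The gain becomes $\gamma h_0$, where
$$h_0(S)=\Lambda|S|\pm e(S).$$
Let $\theta_0=2\ell\Lambda\pm\ell\nu^2$, with the same sign. Since $\Lambda>\mu$, the function $h_0$ is strictly increasing and exceeds $\theta_0$ on every set of size $2\ell+1$. It takes the value $\theta_0$ exactly when $G$ has an $\ell$-clique.

Repeat every term $kq+1$ times. Add $kq$ *extra* features, each with input value $a$ and $\beta|\Delta|$ copies of $\varphi$. For a set $S$ of main features and a set $Z$ of extra features,
$$h(S\cup Z)=\gamma\bigl((kq+1)h_0(S)+|Z|\bigr).$$
Set $\theta=\gamma((kq+1)\theta_0+q)$.

If $h_0(S)=\theta_0$, then $S$ together with any $q$ extra features is an explanation. Taking $k$ disjoint blocks of extra features gives pairwise distance $2q$.

If $h_0$ never equals $\theta_0$, then $S\cup Z$ is valid exactly when $h_0(S)>\theta_0$. Every explanation then consists of at most $2\ell+1$ main features, so all distances are at most $4\ell+2$. □

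**Corollary 2.** *Let $\mathcal L$ be non-modular and fix $k\ge2$. With $d$ as part of the input, $k$-DIV is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $F(d)N^{o(d)}$ for any computable $F$, where $N$ is the input size. For every fixed $\varepsilon\in(0,1)$, approximating the $k$-diversity within a factor $n^{1-\varepsilon}$ is NP-hard.*

*Proof.* For the first two claims, take $q=2\ell+2$ and $d=4\ell+3$. CLIQUE is NP-complete and, under ETH, has no $F(\ell)\nu^{o(\ell)}$ algorithm [15]. For the third, take $q=\nu^{\lceil2/\varepsilon\rceil}$. Then $2q/(4\ell+2)\ge q/(3\nu)>n^{1-\varepsilon}$ for large $\nu$. □

### 5.2. Distance five

The next reduction represents a truth value by a pair of features, as in known hardness proofs for enumeration [16, 6].

**Proposition 4.** *Fix $k\ge2$. If $\mathcal L$ has a conjunction gadget, it is NP-hard, for the corresponding kind of explanation, to distinguish $k$-diversity at most 4 from $k$-diversity at least $n/(6k)$.*

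*Proof.* It is NP-complete to decide whether a graph of maximum degree three has a cut with at least $s$ edges [17]. Let the graph have $\nu$ vertices. We may assume that $\nu$ is large, that no vertex is isolated, and that $s$ is at least half the number of edges. Hence $s\ge\nu/4$.

Let $F$, $(a,b)$, $(u,w)$ be the gadget, and put $\gamma=F(a,b)-F(u,w)$. For every vertex $z$ and every layer $j\in\{1,\dots,k\}$, create features $x_z^j,y_z^j$ with input values $a,b$. Thus $n=2k\nu$. The objective contains:

- $s$ copies of $F$ on each *heavy* pair, meaning $(x_z^j,y_z^j)$, or $(x_z^j,y_{z'}^{j'})$ with $j\ne j'$;
- one copy of $F$ on each *light* pair $(x_z^j,y_{z'}^j)$, where $z,z'$ are adjacent.

Giving all free $x$-features the value $u$ and all free $y$-features the value $w$ minimises every term simultaneously. So $h(S)$ is $\gamma$ times the number of terms with both features in $S$. Put $\theta=\gamma s$. Every heavy pair is an explanation.

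A valid set containing no heavy pair contains a light pair in some layer, and therefore no feature from any other layer. Its $x$-features and $y$-features specify disjoint vertex sets with at least $s$ edges between them. Hence, if there is no cut of size at least $s$, the explanations are exactly the heavy pairs. Their distances are at most 4.

If there is such a cut, each layer contains a valid set with no heavy pair, and so contains an explanation with no heavy pair. Each feature lies in at most three light pairs, so this explanation has at least $2s/3\ge\nu/6$ features. The $k$ explanations are disjoint, and their distances are at least $\nu/3=n/(6k)$. □

For two explanations, the constant cannot be improved.

**Proposition 5.** *If the gain can be evaluated in polynomial time, then 2-DIV takes polynomial time for $d\le4$.*

*Proof.* We generate explanations until two are at distance at least $d$ or none remains. Until then, the current list has pairwise distances at most 3. Its members are incomparable, so their sizes differ by at most one. Members of equal size are at distance 2.

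Consider a family of $s$-element sets at pairwise distance 2. By the standard description of cliques in Johnson graphs, either all its members contain a common $(s-1)$-element set, or all lie in a common $(s+1)$-element set. In the first case, a minimal hitting set is one common element or the set of all the remaining elements of the members. In the second case, it has at most two elements. In both cases the family has at most $n$ members.

The list consists of at most two such families. We can therefore generate $O(n^4)$ hitting sets of the list that include all minimal ones. As in [3], a new explanation exists exactly when one of them has a valid complement, and shrinking that complement finds one. There are $O(n)$ iterations. □

By closure under fixing arguments, Proposition 5 applies whenever objectives over $\mathcal L$ can be minimised in polynomial time.

## 6. A language trichotomy for diverse explanations

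**Theorem 3.** *Let $\mathcal L$ be a finite language of rational-valued functions over a finite domain, closed under fixing arguments. Fix $k\ge2$, and consider either abductive or contrastive explanations of positive decisions of unconstrained threshold classifiers over $\mathcal L$. Let $N$ be the input size.*

1. *If $\mathcal L$ is modular, $k$-DIV takes polynomial time with $d$ as part of the input.*
2. *If $\mathcal L$ is tame but not modular, $k$-DIV takes time $n^{O(d)}N^{O(1)}$. It is NP-hard with $d$ as part of the input, and under ETH it has no $F(d)N^{o(d)}$ algorithm. The $k$-diversity is NP-hard to approximate within $n^{1-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$.*
3. *If $\mathcal L$ is not tame, $k$-DIV is NP-hard for every fixed $d\ge5$. It is even NP-hard to distinguish $k$-diversity at most 4 from $k$-diversity at least $n/(6k)$.*

*For negative decisions, the same classification applies with $-\mathcal L$ in place of $\mathcal L$.*

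*Proof.* Modular languages are tame, so the three cases partition the languages. Case 1 is Proposition 1. The algorithm in case 2 follows from Theorem 2, Proposition 2 and Theorem 1, and the lower bounds are Corollary 2. Case 3 follows from Theorem 2 and Proposition 4. □

Table 1 gives the case for the closure under fixing arguments of some Boolean functions.

| function | AXp, positive | CXp, positive | AXp, negative | CXp, negative |
|---|---|---|---|---|
| $x+y$ | 1 | 1 | 1 | 1 |
| $100xy+x+y$ | 2 | 2 | 2 | 2 |
| $x\vee y$ | 2 | 3 | 3 | 2 |
| $x\wedge y$ | 3 | 2 | 2 | 3 |

*Table 1: Cases of Theorem 3.*

To check the third row, note that a two-feature objective containing $x\vee y$ has the unique minimiser $(0,0)$, whereas $(1,1)$ is a non-global local minimum of $x\vee y$. For the fourth, the minimisers of $x\wedge y$ do not form a product, whereas every local minimum of a non-negative combination of $xy$, $x$ and $y$ has value zero. Negating the functions and exchanging 0 with 1 swaps these two languages, up to additive constants.

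The second row is an instance of a general fact. Suppose that $D$ is totally ordered and every function in $\mathcal L$ is strictly increasing in each argument. Then every feature occurring in an objective has a unique best value, independently of the others. So both $\mathcal L$ and $-\mathcal L$ are rectangular and trap-free.

## 7. Discussion and Conclusion

Within the languages considered here, the hardness of diversity found in [1] extends to every non-modular language, in a form that rules out approximation within $n^{1-\varepsilon}$ unless P=NP. At a fixed distance, however, large tractable classes remain. The only obstruction is a pair of features that have no gain separately but a positive gain together. Without such a pair, every fixed distance is tractable. With one, distance 5 is NP-hard.

The same distinction appears in monotone networks. Corollary 1 applies at bounded depth for every fixed positive slope $\alpha$. At $\alpha=0$, one hidden layer can compute sums of $\max(0,x+y-1)$ over $[0,1]$. The construction of Proposition 4 then shows that finding two AXp's of a positive decision at distance at least 5 is NP-hard.

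The exponent of our algorithm depends on $k$ and on the constant $C$, which can be large. We do not know whether $k$ can be removed from the exponent for all tame languages. The classification of diverse explanations under constraints between features also remains open.
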